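\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pow}[1]{\|#1\|_{\mathrm{pow}}}

\begin{document}

\begin{frontmatter}

\title{On the optimality of periodic switching between two regimens\\ in reversible monotone bilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study strongly connected positive systems in which the control acts on the diagonal of the state matrix, as in models of drug therapy for a mutating virus. Constant controls are known to be optimal when drugs can be mixed freely. We consider instead two compact convex sets of doses that cannot be mixed, with a minimum dwell time and a price on switching. If the coupling satisfies detailed balance and the disturbance and output weights are matched, we prove that the induced power norm problem is solved by a constant control or by a periodic control with two switches per period. This holds in every dimension, for every dwell time, and for the worst case over any family of such models. For two fixed regimens, detailed balance alone reduces stabilizability under a dwell time to a scalar convex problem. These results follow from a rearrangement theorem for switching signals, for which detailed balance is also necessary. Without detailed balance or matched weights, periodic switching between two fixed regimens is still exactly optimal for small dwell times, provided that switching is free and some mixture beats both regimens.
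\end{abstract}

\end{frontmatter}

\section{Introduction}

Positive switched systems were proposed in~\cite{HV11} as models for the scheduling of HIV therapies. The state lists the populations of the viral genotypes, the off-diagonal entries of the state matrix are mutation rates, and the therapy in use sets the diagonal. The design question is when to change from one therapy to another.

If therapies may be mixed, the state is a convex function of the control signal~\cite{Col14,RB14}. Dhingra, Colombino, Jovanovi\'c, Rantzer, and Smith~\cite{source} used this to show that a constant mixture minimizes the induced power norm; see also~\cite{DCJ19}. When two therapies cannot be given together, a mixture can only be approached by switching infinitely fast, as in the sliding solutions of~\cite{HV13}. A minimum dwell time excludes such solutions and makes the problem nonconvex. Suboptimal schedules for it are constructed in~\cite{HV12}. For general positive switched systems there are Lyapunov conditions under dwell time constraints~\cite{Briat}, and numerical bounds on the best growth rate under unconstrained switching~\cite{GLP,Maiale}. These do not identify an optimal schedule.

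The closest structural results concern growth rates. For symmetric coupling, speeding up a given periodic environment lowers the growth rate~\cite{LLPZ,LLS}. Periodic and Markovian switching are compared in~\cite{MSS}, asymptotically in the fast and slow limits and numerically in between. In~\cite{BMN}, reflection in time shows that periodic potentials which \emph{maximize} growth are symmetric. We know of no result that determines the minimizing schedule, among all schedules and in arbitrary dimension, at a given dwell time.

We solve this problem when the control switches between two compact convex sets and the system is reversible. This means that the mutation graph is strongly connected, the mutation rates satisfy detailed balance, and the disturbance and output weights are matched. Take any schedule that uses both sets a positive fraction of the time and switches at a finite average rate. We construct a periodic schedule with two switches per period and the same duty ratio and switching frequency, whose growth rate, induced power norm, and control effort are no larger. The construction does not depend on the model, so it also solves the robust problem. The main idea is to fold the time axis of the given schedule onto half a period of the new one. A worst-case disturbance for the periodic schedule, played forward and backward along the fold, is then at least as harmful to the given schedule.

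Some ingredients are known. Our lower bound is a relative entropy inequality in the tradition of~\cite{DV,MMP,CGP}, adapted to inputs and outputs. The behavior of the product of state and costate under time reversal is also used in~\cite{BMN}. Proving periodicity through convexity in the distance between interfaces is an idea from the calculus of variations~\cite{Mul}.

The paper is organized as follows. Section~\ref{sec.prel} states the problem. Section~\ref{sec.main} proves the rearrangement theorem and solves the problem for reversible systems, and Section~\ref{sec.rob} treats uncertain models. Section~\ref{sec.gen} shows that detailed balance is necessary for the rearrangement theorem, but can be dropped for fast switching between two fixed regimens. Section~\ref{sec.hiv} gives an example, and Section~\ref{sec.conc} concludes.

\section{Preliminaries and problem formulation}
\label{sec.prel}

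\subsection{Preliminaries}

A matrix is Metzler if its off-diagonal entries are nonnegative, and irreducible if its graph is strongly connected. The spectral radius is denoted by $\rho$ and the vector of ones by $\one$. For vectors, $q\circ p$, $q/p$, and $\log q$ are taken entrywise. The power seminorm of a locally square integrable signal is given by
\[
\pow{v}^2 \;=\; \limsup_{T\to\infty}\frac1T\int_0^T|v(t)|^2\,\dd t .
\]
Consider the system
\begin{equation}\label{eq.sys}
\dot x \;=\; (A+D(u))\,x+Bd
\end{equation}
with state $x\in\R^n$, bounded measurable control $u$, disturbance $d$, and state and control weights $Q\succeq0$ and $R\succeq0$. The following assumption is in force throughout.

\begin{assumption}\label{ass.pos}
The matrix $A$ is Metzler and irreducible, $D$ is a linear map from $\R^m$ to the diagonal matrices, and $B$ and $Q$ are nonzero and entrywise nonnegative.
\end{assumption}

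Let $\Phi_u(t,s)$ be the transition matrix of~\eqref{eq.sys}. For $t>s$ its entries are positive, and they are convex functions of the signal $u$~\cite[Theorem~2]{Col14}. The growth rate is
\[
\lambda(u)\;=\;\limsup_{T\to\infty}\frac1T\log\|\Phi_u(T,0)\| .
\]
We call $u$ \emph{stabilizing} if $\|\Phi_u(t,s)\|\le C\e^{-c(t-s)}$ for some $C,c>0$ and all $t\ge s\ge0$. For periodic $u$ this is equivalent to $\lambda(u)<0$. The induced power norm of a stabilizing control is
\[
\gamma(u)\;=\;\sup_{\pow{d}\le1}\pow{Q^{1/2}x},\qquad x(0)=0,
\]
and we set $\gamma(u)=\infty$ for all other controls.

We say that $A$ satisfies \emph{detailed balance} if $WA=A^TW$ for some positive diagonal matrix $W$. The system is \emph{reversible} if $W$ can be chosen so that, in addition, the weights are matched:
\[
Q\;=\;WBB^TW .
\]
In the coordinates $W^{1/2}x$ these conditions read $A=A^T$ and $Q=BB^T$, while $D$, $\lambda$, and $\gamma$ are unchanged.

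\subsection{Problem formulation}

Let $U_1,U_2\subset\R^m$ be disjoint, nonempty, compact, and convex. A \emph{switched control} takes its values in $U_1\cup U_2$ and changes sets finitely often on each bounded interval. A maximal interval on which it stays in $U_i$ is a \emph{$U_i$-phase}. The dose may vary within a phase. When $U_i=\{u^i\}$ we speak of \emph{two fixed regimens} and write $A_i=A+D(u^i)$.

Let $T_i(T)$ be the time spent in $U_i$ during $[0,T]$, and let $N_i(T)$ be the number of $U_i$-phases that meet $[0,T]$. Note that $|N_1-N_2|\le1$. A \emph{profile} of $u$ is a finite limit point $(\theta,\nu)$ of $(T_1(T)/T,\,N_1(T)/T)$ as $T\to\infty$. It consists of a duty ratio and a frequency. We write $\theta_1=\theta$ and $\theta_2=1-\theta$.

Fix a dwell time $\tau>0$ and a price $\kappa\ge0$. A switched control is \emph{admissible} if all of its phases have length at least $\tau$. Such a control has a profile, and each of its profiles satisfies $\nu\tau\le\min(\theta_1,\theta_2)$. Its cost is
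\[
J(u)\;=\;\gamma(u)^2+\pow{R^{1/2}u}^2+\kappa\,\limsup_{T\to\infty}\frac{N_1(T)}{T}.
\]
For periodic $u$ and $\kappa=0$, this is the objective function of~\cite{source}.

\begin{problem}\label{prob}
Find an admissible stabilizing control that minimizes $J$.
\end{problem}

A switched control is \emph{regular} if it is periodic, has one $U_1$-phase and one $U_2$-phase per period, and is symmetric about the midpoint of each phase. If its profile is $(\theta,\nu)$, the phases have lengths $\theta_1/\nu$ and $\theta_2/\nu$. We identify a periodic control with its time shifts.

\section{Solution to the optimal control problem}
\label{sec.main}

We first develop lower bounds on $\lambda$ and $\gamma$ that do not require reversibility. We then combine them with a folding of the time axis.

\subsection{Extremals and lower bounds}

For a parameter $\beta\ge0$, define the Hamiltonian
\[
H(q,p,v)\;=\;p^T(A+D(v))\,q+\frac\beta2\left(p^TBB^Tp+q^TQq\right).
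\]
An \emph{extremal} for a control $v$ is an entrywise positive solution of
\begin{equation}\label{eq.ham}
\dot q=(A+D(v))\,q+\beta BB^Tp,\qquad -\dot p=(A+D(v))^Tp+\beta Qq .
\end{equation}
Its \emph{mass} is the vector $\mu=q\circ p$. The control cancels in the equation for the mass:
\begin{equation}\label{eq.mass}
\dot\mu_i\;=\;\sum_j\left(p_iA_{ij}q_j-p_jA_{ji}q_i\right)+\beta\,p_i(BB^Tp)_i-\beta\,q_i(Qq)_i .
\end{equation}

\begin{lemma}\label{lem.per}
Let $v$ be a bounded $P$-periodic control.
\begin{itemize}
\item[(a)] If $\lambda(v)=0$, then $v$ has a $P$-periodic extremal with $\beta=0$.
\item[(b)] If $v$ is stabilizing, then $0<\gamma(v)<\infty$, and $v$ has a $P$-periodic extremal with $\beta=1/\gamma(v)$.
\item[(c)] If $A=A^T$, $\beta Q=\beta BB^T$, and $v$ is even, these extremals can be chosen with $p(t)=q(-t)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), start from the right and left Perron vectors of $\Phi_v(P,0)$.

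For (b), let $G$ map a $P$-periodic signal $f$ to the periodic solution of $\dot x=(A+D(v))x+f$. It is an integral operator on $\mathcal L_2[0,P]$ with a bounded, entrywise positive kernel. Hence $B^TG^*QGB$ is compact, positive semidefinite, and nonzero, and its kernel is nonnegative. Call its largest eigenvalue $\beta^{-2}$. Taking entrywise absolute values does not decrease the Rayleigh quotient, so this eigenvalue has an eigenfunction $w\ge0$. Put $q=GBw$ and $p=\beta G^*Qq$. Both are positive and $w=\beta B^Tp$, so~\eqref{eq.ham} holds. The disturbance $d=w$ shows that $\gamma(v)\ge1/\beta$.

For the reverse inequality, let $x$ solve~\eqref{eq.sys} with control $v$ and any $d$, and put $y=x/q$. By~\eqref{eq.mass},
\begin{align*}
\frac{\dd}{\dd t}\sum_i\mu_iy_i^2
&=-\sum_{i,j}p_iA_{ij}q_j(y_i-y_j)^2+\sum_{i,k}p_iB_{ik}\left(2y_id_k-w_ky_i^2\right)-\beta\sum_{i,j}Q_{ij}q_iq_jy_i^2\\
&\le\;\beta^{-1}|d|^2-\beta\,x^TQx .
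\end{align*}
Here we used $2y_id_k-w_ky_i^2\le d_k^2/w_k$ for the nonzero columns of $B$, and $y_i^2+y_j^2\ge2y_iy_j$. Integration gives $\gamma(v)\le1/\beta$.

Under the hypotheses of (c), $(p(-t),q(-t))$ also solves the linear system~\eqref{eq.ham}. Add it to $(q(t),p(t))$.
\end{proof}

Let $\gamma_L(u)$ be the $\mathcal L_2[0,L]$-induced gain from $d$ to $Q^{1/2}x$ with $x(0)=0$. By positivity, it suffices to consider $d\ge0$ in its definition. Part (d) of the next lemma is a form of the averaging principle of~\cite{source}.

\begin{lemma}\label{lem.win}
The following statements hold.
\begin{itemize}
\item[(a)] For all $u$ and $L$, $\limsup_{t\to\infty}\gamma_L(u(t+\cdot))\le\gamma(u)$.
\item[(b)] If $u$ is periodic or constant, then $\gamma(u)=\sup_L\gamma_L(u)=\sup_{L,t}\gamma_L(u(t+\cdot))$.
\item[(c)] The function $\gamma_L$ is convex, and it is weak$^*$ lower semicontinuous on bounded sets of controls.
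\item[(d)] Let $u_j$ be uniformly bounded controls, and let $I_j$ be intervals with $|I_j|\to\infty$. Suppose that the mean of $u_j$ over $I_j$ tends to $\bar u$, and that $\limsup_j\sup_{t\in I_j}\gamma_L(u_j(t+\cdot))\le g$ for every $L$. Then $\gamma(\bar u)\le g$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $\gamma_L(u(t_j+\cdot))>g$ along a sequence with $t_{j+1}/t_j\to\infty$. Choose $d_j\ge0$, supported on $[t_j,t_j+L]$, with energy $t_j$ and with output energy at least $g^2t_j$ on that interval. Then $d=\sum_jd_j$ has power one. By positivity, its output has power at least $g$.

(b) By (a) and periodicity, $\gamma_L(u(t+\cdot))\le\gamma(u)$ for all $t$ and $L$. If $u$ is stabilizing, $\gamma(u)\le\sup_L\gamma_L(u)$ follows from the definitions. Otherwise the monodromy matrix is positive with spectral radius at least one. Then $d=\one$ drives every entry of $x$ to infinity, so $\sup_L\gamma_L(u)=\infty$.

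(c) For fixed $d\ge0$, each $x_i(t)$ is a nonnegative, convex, and weak$^*$ continuous function of $u$. The seminorm $(\int_0^Lx^TQx\,\dd t)^{1/2}$ is nondecreasing on nonnegative signals. Compose the two and take the supremum over $d$.

(d) The average of the shifts $u_j(t+\cdot)$ over $t\in I_j$ tends to $\bar u$ uniformly on $[0,L]$. By (c) and Jensen's inequality, $\gamma_L(\bar u)\le g$. Now apply (b).
\end{proof}

A \emph{chain} on an interval $I$ is a concatenation of finitely many extremals, all with the same $\beta$, whose mass is continuous. The pieces may be extremals for arbitrary controls, and $q$ and $p$ may jump. The \emph{action} of a chain against a control $u$ is
\[
\mathcal S\;=\;\int_I\left(H(q,p,u)+\dot\mu^T\log q\right)\dd t .
\]
Along an extremal for $v$,
\begin{equation}\label{eq.zero}
H(q,p,v)+\dot\mu^T\log q\;=\;\frac{\dd}{\dd t}\left(\mu^T\log q-\tfrac12\,p^Tq\right).
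\end{equation}
Thus, over one period, a periodic extremal has zero action against its own control.

\begin{lemma}\label{lem.chain}
Fix $\beta\ge0$ and a bounded control $u$. Suppose that there are chains on intervals $[0,t_k]$, $t_k\to\infty$, with values in a common compact subset of the open positive orthant, whose actions against $u$ satisfy $\liminf_k\mathcal S_k/t_k\ge0$. If $\beta=0$, then $\lambda(u)\ge0$. If $\beta>0$, then $\gamma(u)\ge1/\beta$.
\end{lemma}

\begin{proof}
For each $k$, let $x$ solve~\eqref{eq.sys} with $d=\beta B^Tp$ and $x(0)=\one$. Put $\omega=\log(x/q)$. Then
\begin{align*}
\mu^T(\dot x/x)+\frac\beta2\left(x^TQx-p^TBB^Tp\right)
={}&\sum_{i,j}p_i(A+D(u))_{ij}\,q_j\,\e^{\omega_j-\omega_i}
+\beta\sum_ip_i(BB^Tp)_i\left(\e^{-\omega_i}-\tfrac12\right)\\
&+\frac\beta2\sum_{i,j}Q_{ij}q_iq_j\,\e^{\omega_i+\omega_j}.
\end{align*}
Every nonconstant exponential has a nonnegative coefficient. By $\e^s\ge1+s$ and~\eqref{eq.mass}, the right-hand side is at least $H(q,p,u)-\dot\mu^T\omega$. Add $\dot\mu^T\log x$ to both sides and integrate. Since $\mu$ is continuous,
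\begin{equation}\label{eq.ent}
\mu(t_k)^T\log x(t_k)+\frac\beta2\int_0^{t_k}\left(x^TQx-p^TBB^Tp\right)\dd t\;\ge\;\mathcal S_k .
\end{equation}
If $\beta=0$ and $\lambda(u)<0$, the left-hand side is eventually below $-ct_k$ for some $c>0$, which is a contradiction.

Now let $\beta>0$, and suppose that $\gamma(u)<g<1/\beta$. Then $u$ is stabilizing, so $x$ is bounded uniformly in $k$. Hence~\eqref{eq.ent} gives
\[
\int_0^{t_k}x^TQx\,\dd t\;\ge\;\beta^{-2}\int_0^{t_k}|d|^2\,\dd t-o(t_k).
\]
Split $[0,t_k]$ into windows of length $L$ and a remainder. On each window, $x$ is the sum of a bounded forced response and an exponentially decaying free response. The latter changes the output energy by at most a constant $C$, independent of $L$ and $k$. By Lemma~\ref{lem.win}(a), all but a bounded number of windows have gain at most $g$. Therefore
\[
\int_0^{t_k}x^TQx\,\dd t\;\le\;g^2\int_0^{t_k}|d|^2\,\dd t+Ct_k/L+O(1).
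\]
Since $|d|$ is bounded away from zero, the two estimates are incompatible for large $L$.
\end{proof}

\subsection{Main result}

A \emph{fold} is a continuous, piecewise linear function with finitely many pieces, each of slope $\pm1$. The next lemma does not involve the dynamics.

\begin{lemma}\label{lem.fold}
Let $u$ be a switched control with a profile $(\theta,\nu')$, where $0<\theta<1$. Let $\nu>0$ satisfy $\nu\ge\nu'$, and put $\ell=1/(2\nu)$, $Y_1=[0,\theta\ell]$, and $Y_2=[\theta\ell,\ell]$. There are times $t_k\to\infty$, folds $\phi_k\colon[0,t_k]\to[0,\ell]$, and an even regular control $\bar u$ with profile $(\theta,\nu)$ such that:
\begin{itemize}
\item[(a)] $\phi_k(t)\in Y_i$ during the $U_i$-phases of $u$, and $\bar u\in U_i$ almost everywhere on $Y_i$;
\item[(b)] if $F(s,v)$ is continuous, and affine in $v$, on each of the sets $Y_i\times U_i$, then
\[
\lim_{k\to\infty}\frac1{t_k}\int_0^{t_k}F(\phi_k(t),u(t))\,\dd t\;=\;\frac1\ell\int_0^\ell F(s,\bar u(s))\,\dd s;
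\]
\item[(c)] $\pow{R^{1/2}\bar u}\le\pow{R^{1/2}u}$ for every $R\succeq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose times $t_k$ that realize the profile, and truncate the last phase at $t_k$. During each $U_i$-phase, $\phi_k$ will leave the point $\theta\ell$, make an excursion into $Y_i$, and return. We design the excursions so that $\phi_k$ becomes uniformly distributed on $[0,\ell]$.

Fix $i$, put $b=\theta_i\ell$, and describe a point of $Y_i$ by its depth $y\in[0,b]$, that is, its distance from $\theta\ell$. Let $r_1,r_2,\dots$ be the lengths of the $U_i$-phases in $[0,t_k]$. Assign to the $j$th phase a trip at unit speed to depth $\min(r_j/2,b)$ and back. After division by $t_k$, the time that these trips spend at depth $y$ has density
\[
f_k(y)\;=\;\frac2{t_k}\,\#\{j:r_j>2y\}\;\le\;\frac{2N_i(t_k)}{t_k}\;\le\;2\nu+o(1).
\]
The phases with $r_j>2b$ have time to spare. Since $T_i(t_k)/t_k\to\theta_i=2\nu b$, the total spare time divided by $t_k$ equals
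\begin{equation}\label{eq.spare}
\frac{T_i(t_k)}{t_k}-\int_0^bf_k\,\dd y\;=\;\int_0^b(2\nu-f_k)_+\,\dd y+o(1).
\end{equation}

Every phase with spare time passes through all depths, so it can spend that time anywhere. Divide $[0,b]$ into $k$ equal cells. Allocate the spare time of each phase to the cells in proportion to the integrals of $(2\nu-f_k)_+$ over them, or arbitrarily if these all vanish. Spend each allocation by inserting a closed zigzag of unit speed inside the cell. Doing this for $i=1,2$ defines $\phi_k$. By~\eqref{eq.spare}, the fractions of time spent in the cells differ from $2\nu b/k$ by amounts whose absolute values sum to $o(1)$. Hence the distribution of $\phi_k$ converges weakly to the uniform distribution on $[0,\ell]$.

Along a subsequence, the joint distribution of $(\phi_k(t),u(t))$, with $t$ uniform on $[0,t_k]$, converges weakly on the compact set $(Y_1\times U_1)\cup(Y_2\times U_2)$. Let $\bar u(s)$ be the conditional mean, under the limit, of the second coordinate given that the first is $s$. By convexity, $\bar u(s)\in U_i$ for almost all $s\in Y_i$. Extend $\bar u$ to an even $2\ell$-periodic function. Then (b) follows from weak convergence, and (c) from Jensen's inequality.
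\end{proof}

We can now prove the rearrangement theorem.

\begin{theorem}\label{thm.rearr}
Let $u$ be a switched control with a profile $(\theta,\nu')$, where $0<\theta<1$, and let $\nu>0$ satisfy $\nu\ge\nu'$. There is a regular control $\bar u$ with profile $(\theta,\nu)$, independent of $(A,D,B,Q,R)$, such that $\pow{R^{1/2}\bar u}\le\pow{R^{1/2}u}$ and, under Assumption~\ref{ass.pos},
\begin{itemize}
\item[(a)] $\lambda(\bar u)\le\lambda(u)$ whenever $A$ satisfies detailed balance;
\item[(b)] $\gamma(\bar u)\le\gamma(u)$ whenever the system is reversible.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\bar u$ and $\phi_k$ from Lemma~\ref{lem.fold}, and use the coordinates $W^{1/2}x$. For (a), subtract $\lambda(\bar u)I$ from $A$ and put $\beta=0$. For (b), we may assume that $u$ is stabilizing. Then $\bar u$ is stabilizing by (a), and we put $\beta=1/\gamma(\bar u)$. In both cases Lemma~\ref{lem.per} gives a $2\ell$-periodic extremal for $\bar u$ with $p(s)=q(-s)$. Its mass $\mu$ is even.

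Define
\[
F(s,v)\;=\;H(q(s),p(s),v)+\tfrac12\,\dot\mu(s)^T\log\frac{q(s)}{p(s)} .
\]
This function is affine in $v$, and it is continuous by~\eqref{eq.mass}. It is even in $s$, because $H$ is symmetric in $(q,p)$ while $\dot\mu$ and $\log(q/p)$ are odd. Since $\log q=\frac12\log(q/p)+\frac12\log\mu$,
\begin{equation}\label{eq.F}
H(q,p,v)+\dot\mu^T\log q\;=\;F(s,v)+\frac12\,\frac{\dd}{\dd s}\left(\mu^T\log\mu-\one^T\mu\right).
\end{equation}
Together with~\eqref{eq.zero} and evenness, this gives $\int_0^\ell F(s,\bar u(s))\,\dd s=0$.

Put $\psi_k=\phi_k$ where $\phi_k$ increases and $\psi_k=-\phi_k$ where it decreases. On each piece $\dot\psi_k=1$, so $(q(\psi_k(t)),p(\psi_k(t)))$ is an extremal there. Its mass $\mu(\psi_k(t))=\mu(\phi_k(t))$ is continuous. We have thus obtained a chain on $[0,t_k]$, with values on the periodic orbit. By~\eqref{eq.F} and the evenness of $F$, its action against $u$ is
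\[
\mathcal S_k\;=\;\int_0^{t_k}F(\phi_k(t),u(t))\,\dd t+O(1).
\]
Lemma~\ref{lem.fold}(b) shows that $\mathcal S_k/t_k\to0$. Both claims now follow from Lemma~\ref{lem.chain}.
\end{proof}

\begin{remark}
The folds respect the phases, so the proof of (a) still applies if $A$ is replaced by different irreducible symmetric Metzler matrices on $U_1$ and $U_2$. Apply it to a periodic schedule and remove irreducibility by continuity. For all symmetric Metzler matrices $X,Y$ and all positive $s_j,t_j$ with arithmetic means $\bar s,\bar t$, this gives
\[
\rho\left(\e^{t_NY}\e^{s_NX}\cdots\e^{t_1Y}\e^{s_1X}\right)\;\ge\;\rho\left(\e^{\bar tY}\e^{\bar sX}\right)^N .
\]
\end{remark}

\begin{theorem}\label{thm.main}
Let Assumption~\ref{ass.pos} hold, let the system be reversible, and let $\tau>0$ and $\kappa\ge0$. If some admissible control is stabilizing, then Problem~\ref{prob} has a solution that is constant or regular. If $\kappa=0$, a regular solution can be replaced by one whose shorter phase has length exactly $\tau$.
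\end{theorem}

\begin{proof}
We first show that every admissible stabilizing $u$ can be replaced, at no greater cost, by an admissible control that is constant or regular. Let $(\theta,\nu)$ be a profile of $u$. If $\nu>0$, then $\theta_i/\nu\ge\tau$ for $i=1,2$, and Theorem~\ref{thm.rearr} provides the replacement.

Suppose that $\nu=0$, and let the times $t_k$ realize the profile. For fixed $j$, tile $[j,t_k]$ by intervals of length $j$. All but $o(t_k)$ of them lie inside a phase. Hence there is an interval $I_j\subset[j,\infty)$ of length $j$, inside a phase, on which the mean of $u^TRu$ is at most $\pow{R^{1/2}u}^2+1/j$. Along a subsequence, the means of $u$ over $I_j$ converge to some $\bar u\in U_1\cup U_2$. Lemma~\ref{lem.win}(a),(d) and Jensen's inequality give $J(\bar u)\le J(u)$.

Now take a minimizing sequence $u_j$ of constant or regular controls along which $\gamma(u_j)$ converges. After passing to a subsequence, there are two cases.

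In the first case, the controls are all constant, or both phase lengths converge. A further subsequence converges weak$^*$ on bounded intervals. The limit is admissible and is constant or regular, because the sets $U_i$ are closed and convex. It is optimal by Lemma~\ref{lem.win}(b),(c) and the weak lower semicontinuity of the control effort.

In the second case, the periods tend to infinity. The effort of $u_j$ is the average of its mean efforts on the two phases, weighted by their lengths. So we can select phases $I_j$ with $|I_j|\to\infty$ on which the mean of $u_j^TRu_j$ is at most $\pow{R^{1/2}u_j}^2+o(1)$. By Lemma~\ref{lem.win}(b),(d), any limit point of the means of $u_j$ over $I_j$ is an optimal constant control.

For the last claim, apply Theorem~\ref{thm.rearr} to a regular solution with $\nu=\min(\theta_1,\theta_2)/\tau$.
\end{proof}

\subsection{Computing the optimal schedule}

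By Theorem~\ref{thm.main}, the infinite sequence of switching times reduces to two phase lengths. Once these are fixed, the choice of doses within the phases is a convex problem, by Lemma~\ref{lem.win}(b),(c). For two fixed regimens only the two lengths remain, and $\gamma^2$ is the eigenvalue in the proof of Lemma~\ref{lem.per}(b).

Stabilizability with two fixed regimens is simpler still. The regular control with profile $(\theta,\nu)$ has growth rate
\[
\Lambda(\theta,\nu)\;=\;\nu\log\rho\left(\e^{(1-\theta)A_2/\nu}\,\e^{\theta A_1/\nu}\right).
\]
Put $f_\tau(\theta)=\Lambda\big(\theta,\min(\theta,1-\theta)/\tau\big)$.

\begin{proposition}\label{prop.stab}
Consider two fixed regimens, and let the irreducible Metzler matrix $A$ satisfy detailed balance. Then $f_\tau$ is convex on $(0,1)$ and
\[
\inf_{u\ \mathrm{admissible}}\lambda(u)\;=\;\inf_{0<\theta<1}f_\tau(\theta).
\]
An admissible stabilizing control exists if and only if this number is negative.
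\end{proposition}

\begin{proof}
By Theorem~\ref{thm.rearr}(a), $\Lambda$ is nonincreasing in $\nu$. To see that it is jointly convex, take two regular controls and alternate between $Kk_1$ periods of the first and $Kk_2$ periods of the second. The profile of the result is the time-weighted average of the two profiles. By Gelfand's formula, its growth rate is at most the same average of the two growth rates plus $o(1)$ as $K\to\infty$. Theorem~\ref{thm.rearr}(a) and continuity now give the convexity of $\Lambda$. Since $\min(\theta,1-\theta)$ is concave, $f_\tau$ is convex.

Each $f_\tau(\theta)$ is the growth rate of an admissible periodic control. Conversely, let $u$ be admissible with a profile $(\theta,\nu')$. If $0<\theta<1$, then $\lambda(u)\ge f_\tau(\theta)$ by Theorem~\ref{thm.rearr}(a). If $\theta=1$, shift $A$ so that $\lambda(u^1)=0$. The Perron vectors of $A_1$ form a constant chain with $\beta=0$ and action $o(t_k)$ against $u$. Hence $\lambda(u)\ge\lambda(u^1)$, and $\lambda(u^1)\ge\limsup_{\theta\to1}f_\tau(\theta)$ by Gelfand's formula. The case $\theta=0$ is the same.
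\end{proof}

\begin{remark}
For $d=0$ and $x(0)>0$, the state grows at the rate $\lambda(u)$ of whichever signal $u$ is applied. Thus no feedback law that respects the dwell time improves on Proposition~\ref{prop.stab}. Likewise, Theorem~\ref{thm.rearr}(a) applies to each sample path of a random schedule. Under detailed balance, Markovian switching between two fixed regimens therefore never gives a lower growth rate than periodic switching with the same mean phase lengths. This ordering was observed numerically for a two-state model in~\cite{MSS}.
\end{remark}

\section{Robust optimal control problem}
\label{sec.rob}

Let $\mathcal F$ be any family of models $(A,D,B,Q)$. It need not be convex or compact, and it need not have a single worst member, as the interval uncertainty in~\cite{source} does.

\begin{theorem}\label{thm.rob}
Let every model in $\mathcal F$ satisfy Assumption~\ref{ass.pos} and be reversible, with a matrix $W$ that may depend on the model. If $\sup_{\mathcal F}J(u)$ is finite for some admissible $u$, then its minimum over admissible controls is attained by a constant or regular control.
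\end{theorem}

\begin{proof}
The replacement in the first part of the proof of Theorem~\ref{thm.main} does not depend on the model, and it increases the cost for no model. So there is a minimizing sequence of constant or regular controls $u_j$, along which $\sup_{\mathcal F}\gamma(u_j)$ converges to some $g$. The limit $\bar u$ in the second part of that proof is also selected without reference to the model. Lemma~\ref{lem.win}, applied to each model in turn, gives $\sup_{\mathcal F}\gamma(\bar u)\le g$. The other two terms of $J$ are treated as before.
\end{proof}

\section{Systems that are not reversible}
\label{sec.gen}

\subsection{Necessity of detailed balance}

The next result shows that Theorem~\ref{thm.rearr}(a) characterizes detailed balance. In its absence, an uneven schedule can stabilize the system while the regular schedule with the same profile does not.

\begin{theorem}\label{thm.conv}
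Let $A$ be an irreducible Metzler matrix that does not satisfy detailed balance. There are diagonal matrices $D_1,D_2$ and times $s,s',t>0$ such that the matrices $A_i=A+D_i$ satisfy
\[
\rho\left(\e^{tA_2}\e^{s'A_1}\e^{tA_2}\e^{sA_1}\right)\;<\;1\;<\;\rho\left(\e^{tA_2}\e^{(s+s')A_1/2}\right)^2 .
\]
\end{theorem}

\begin{proof}
Adding a multiple of $I$ to both $D_i$ scales the two outer terms equally. If the claim is false, the left term is therefore at least the right term for all $D_1,D_2,s,s',t$. We assume this and derive a contradiction.

\emph{Step 1: an unbalanced cycle.} By Kolmogorov's criterion~\cite{Kelly}, $A$ satisfies detailed balance exactly when the product of its entries around each cycle is the same in both directions. Take a shortest cycle $0,1,\dots,k$, $k\ge2$, for which these products differ, and call them $w_+>w_-\ge0$. If $w_-=0$, label the cycle so that $A_{0k}A_{k0}=0$.

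This cycle has no chord. Indeed, a chord closes a shorter cycle of positive weight with one of the two arcs. That cycle is balanced, so the reverse chord is present too. Multiplying the balance relations of the two shorter cycles would then give $w_+=w_-$.

\emph{Step 2: a convexity property.} Let $K\to\infty$ in $D_2=-K(I-e_0e_0^T)$, where $e_0$ is the unit vector of vertex $0$. Then $\e^{tA_2}\to\e^{tA_{00}}e_0e_0^T$. So for every $D_1$, the function $g(s)=(\e^{sA_1})_{00}$ satisfies
\begin{equation}\label{eq.lc}
g(s)\,g(s')\;\ge\;g\big((s+s')/2\big)^2 .
\end{equation}
By sending the entries of $D_1$ outside the cycle to $-\infty$, we see that~\eqref{eq.lc} also holds when $A_1$ is replaced by its principal submatrix on the cycle,
\[
\begin{bmatrix}-K&b^T\\ c&Z\end{bmatrix}.
\]
Here $Z$ is tridiagonal, and $K$ and the diagonal of $Z$ are arbitrary.

Put $h(s)=b^T\e^{sZ}c$ and $E(s)=\e^{-Ks}$. Variation of constants gives $g=E+E*h*g$, where $*$ denotes convolution. Hence $g=E+E*h*E+O(K^{-3})$ on bounded intervals, and $K^2g(s)\to h(s)$ for $s>0$. So $h$ satisfies~\eqref{eq.lc}. By the arithmetic--geometric mean inequality, $\e^{-zs}h(s)$ is convex for every real $z$.

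\emph{Step 3: choice of the diagonal.} Let $\tilde Z$ be the symmetric matrix with the same diagonal as $Z$ and off-diagonal entries $\sqrt{Z_{ij}Z_{ji}}$. Put $\sigma_j=\sqrt{b_jc_j}$, which vanishes unless $j\in\{1,k\}$. Let $\chi$ be the common characteristic polynomial of $Z$ and $\tilde Z$, and let $\chi_j$ be the one obtained after deleting row and column $j$. Cramer's rule gives
\begin{equation}\label{eq.tf}
b^T(zI-Z)^{-1}c=\frac{\sigma_1^2\chi_1(z)+\sigma_k^2\chi_k(z)+w_++w_-}{\chi(z)}
=\sigma^T(zI-\tilde Z)^{-1}\sigma+\frac{(\sqrt{w_+}-\sqrt{w_-})^2}{\chi(z)} .
\end{equation}
We choose the diagonal so that $\chi$ has simple roots $z_1>z_2>\cdots$ and the residue of~\eqref{eq.tf} at $z_2$ is negative. Note that $\chi'(z_2)<0$.

If $w_->0$, choose it so that $\tilde Zv=0$ for $v=(\sigma_k,1,\dots,1,-\sigma_1)^T$. A symmetric tridiagonal matrix with positive sub- and superdiagonal has simple eigenvalues, and the eigenvector of the $j$th largest has $j-1$ sign changes~\cite{GK}. Thus $z_2=0$. Since $\sigma^Tv=0$, only the last term of~\eqref{eq.tf} contributes to the residue, which is negative.

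If $w_-=0$, then $\sigma_k=0$. Fix the diagonal entries $2,\dots,k$ so that $\chi_1$ has simple roots, and let $Z_{11}\to\infty$. Then $z_1\to\infty$, and $z_2,\dots,z_k$ tend to the roots of $\chi_1$. The numerator of the middle expression in~\eqref{eq.tf}, evaluated at $z_2$, tends to $w_+>0$. The residue is again negative.

In both cases, $\e^{-z_1s}h(s)$ approaches a finite limit strictly from below as $s\to\infty$. A convex function cannot do so.
\end{proof}

\subsection{Fast switching}

For two fixed regimens, the obstruction disappears at high frequencies. Write $u_\theta=\theta u^1+(1-\theta)u^2$, and define the cost of the corresponding mixture by
\[
J_0(\theta)\;=\;\gamma(u_\theta)^2+\theta\,(u^1)^TRu^1+(1-\theta)\,(u^2)^TRu^2\;\in\;(0,\infty].
\]

\begin{theorem}\label{thm.fast}
Consider two fixed regimens, and let only Assumption~\ref{ass.pos} hold.
\begin{itemize}
\item[(a)] Let $\Theta\subset(0,1)$ be compact, with $u_\theta$ stabilizing for all $\theta\in\Theta$. There is $\nu_0>0$ with the following property. If a switched control $u$ has a profile $(\theta,\nu')$ with $\theta\in\Theta$, and $\nu\ge\max(\nu',\nu_0)$, then the regular control $\bar u$ with profile $(\theta,\nu)$ is stabilizing and $\gamma(\bar u)\le\gamma(u)$.
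\item[(b)] If $\kappa=0$ and $\inf_{0\le\theta\le1}J_0(\theta)<\min(J_0(0),J_0(1))$, then a regular control solves Problem~\ref{prob} for all sufficiently small $\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $A_1\ne A_2$. For (a), consider any sequence of regular controls $\bar u$ whose periods $\eps=1/\nu$ tend to zero and whose duty ratios $\theta\in\Theta$ converge. It suffices to show that, along a subsequence, they eventually have the stated property against every $u$. We suppress the sequence index.

\emph{Step 1: rescaling.} The monodromy matrix of $\bar u$ is $I+\eps(A+D(u_\theta))+O(\eps^2)$. Hence these controls are eventually stabilizing with uniform constants, and $\gamma(\bar u)$ is bounded. By Lemma~\ref{lem.win}(b),(c), it is also bounded away from zero.

Take the periodic extremals of Lemma~\ref{lem.per}(b), normalized by $|q(0)|+|p(0)|=1$, with time $0$ at the start of a $U_1$-phase. Along a subsequence, $\beta\to\beta_0>0$ and the extremals converge uniformly to a nonzero equilibrium $(q_0,p_0)\ge0$ of~\eqref{eq.ham} for the limiting mixture. Since $-(A+D(u_\theta))^{-1}$ is entrywise positive, both $q_0$ and $p_0$ are positive. By~\eqref{eq.zero} and Lemma~\ref{lem.chain},
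\begin{equation}\label{eq.lim}
\lim\gamma(\bar u)\;=\;1/\beta_0\;\le\;\gamma(u_{\lim\theta}).
\end{equation}

In the variables $\eta=\log q$ and $\mu$, system~\eqref{eq.ham} for regimen $i$ reads $\dot\eta=\partial_\mu H_i$, $\dot\mu=-\partial_\eta H_i$. Here $H_i=H_0+g_i^T\mu$, where $H_0$ is the Hamiltonian for $u_\theta$ and $g_i\neq0$ is the diagonal of $D(u^i-u_\theta)$. Note that $\theta_1g_1+\theta_2g_2=0$. At the limit point the gradient of $H_0$ vanishes, and its Hessian $M$ in $\eta$ satisfies
\[
\zeta^TM\zeta=\sum_{i,j}p_{0i}A_{ij}q_{0j}(\zeta_i-\zeta_j)^2+\frac{\beta_0}2\sum_{i,j}\left((BB^T)_{ij}\,p_{0i}p_{0j}+Q_{ij}\,q_{0i}q_{0j}\right)(\zeta_i+\zeta_j)^2 .
\]
Thus $M\succ0$ by Assumption~\ref{ass.pos}.

Along the periodic extremal, $\partial_\eta H_0=-\dot\mu$ has mean zero and oscillation $O(\eps)$, so it is $O(\eps)$. Put $\mu^*=\mu(0)$. By the inverse function theorem there is $\eta^*=\eta(0)+O(\eps)$ with $\partial_\eta H_0(\eta^*,\mu^*)=0$. Set $H_i^*=H_i(\eta^*,\mu^*)$ and
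\[
t=\eps s,\qquad\eta=\eta^*+\eps\zeta,\qquad\mu=\mu^*+\eps^2a,\qquad h_i=\eps^{-2}(H_i-H_i^*).
\]
The periodic extremal is bounded in the variables $(\zeta,a)$. The equations become $\zeta'=\partial_ah_i$, $a'=-\partial_\zeta h_i$, and by Taylor's formula
\[
h_i(\zeta,a)\;\to\;\tfrac12\,\zeta^TM\zeta+g_i^Ta
\]
with all derivatives, uniformly on compact sets. The limiting equations are $\zeta'=g_i$, $a'=-M\zeta$.

Let $a_i$ be the value of $a$ at the start of the $U_i$-phase of the periodic extremal, so that $a_1=0$. In a periodic solution of the limiting equations, $\zeta$ runs along a segment and back and has mean zero. It therefore has mean zero on each phase. Hence $a_2\to0$.

\emph{Step 2: the action of one arc.} For $\alpha,\alpha'\in\{a_1,a_2\}$ we seek an extremal for regimen $i$, of scaled duration $r$, with $a(0)=\alpha$ and $a(r)=\alpha'$. As a function of $(\zeta(0),r)$, the quotient $(a(r)-a(0))/r$ is smooth up to $r=0$. It converges with all derivatives to $-M(\zeta(0)+rg_i/2)$. By the implicit function theorem, the arc exists for $r\in[\theta_i/2,4]$, and for $r\in(0,4]$ if $\alpha=\alpha'$. It is unique among arcs with $\zeta(0)$ in a fixed large ball, and $\zeta(0)\to-rg_i/2$ in $C^2$ as a function of $r$.

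Replacing $\log q$ by $\log q-\eta^*$ in the action changes the action of a chain by a bounded amount, and that of a periodic extremal not at all. After this replacement, an arc has action $\eps rH_i^*+\eps^3S_i(r;\alpha,\alpha')$, where
\[
S_i(r;\alpha,\alpha')\;=\;\int_0^r\left(h_i+\zeta^Ta'\right)\dd s\;\to\;c_ir^3,\qquad c_i=\frac{g_i^TMg_i}{24}>0 .
\]
The convergence is in $C^2$ on the ranges of $r$ given above.

Let $m_ir-k_i$ be the tangent to $S_i(\cdot\,;a_i,a_{3-i})$ at $r=\theta_i$. Then $m_i=3c_i\theta_i^2+o(1)$ and $k_i=2c_i\theta_i^3+o(1)>0$. By uniqueness, the two arcs at the points of tangency form the periodic extremal. Its action is zero, so
\begin{equation}\label{eq.bal}
\sum_i\left(H_i^*+\eps^2m_i\right)\theta_i\;=\;\eps^3(k_1+k_2)\,\nu .
\end{equation}

\emph{Step 3: a chain for $u$.} Build a chain on $[0,T]$ phase by phase, starting from $a_i$ if the first phase is a $U_i$-phase. Consider a $U_i$-phase of scaled length $r$, entered at $\alpha\in\{a_1,a_2\}$. We compare its contribution to the sum of the terms $S_i$ with $m_ir-k_i$.
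\begin{itemize}
\item If $r<\theta_i/2$, use the arc from $\alpha$ to $\alpha$. The contribution exceeds $m_ir-k_i$ by $c_i(r-\theta_i)^2(r+2\theta_i)+o(1)$, which is bounded below by a positive constant.
\item If $\theta_i/2\le r\le4$, use the arc from $\alpha$ to $a_{3-i}$. If $\alpha=a_i$, the contribution is at least $m_ir-k_i$, because $S_i$ is convex on this range. Otherwise it falls short by at most $o(1)$. In that case the preceding phase was of the first kind, and its surplus covers the loss.
\item If $r>4$, split the phase into pieces with lengths in $[2,4]$ and use arcs that end at $a_{3-i}$. A piece of length $r'$ contributes $c_i(r')^3+o(1)\ge m_ir'$. The total is at least $m_ir-k_i$.
\end{itemize}
The error terms do not depend on $u$. For small $\eps$, the action against $u$ therefore satisfies
\[
\mathcal S\;\ge\;\sum_i\left[\left(H_i^*+\eps^2m_i\right)T_i(T)-\eps^3k_iN_i(T)\right]-O(1).
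\]
Divide by $T$ and let $T\to\infty$ along times that realize the profile. By~\eqref{eq.bal}, the right-hand side tends to $\eps^3(k_1+k_2)(\nu-\nu')\ge0$. The arcs stay in a compact subset of the open orthant, so Lemma~\ref{lem.chain} gives $\gamma(u)\ge\gamma(\bar u)$. This proves (a).

\emph{Step 4: proof of (b).} Choose a number $c$ with $\inf J_0<c<\min(J_0(0),J_0(1))$. Since $J_0$ is lower semicontinuous, $\Theta=\{\theta:J_0(\theta)\le c\}$ satisfies the hypotheses of (a). By~\eqref{eq.lim}, some admissible regular control has cost below $c$ when $\tau$ is small.

If $u$ has a profile $(\theta,\nu')$ realized by times $t_k$, then Lemma~\ref{lem.win}(a),(d) with $I_k=[\sqrt{t_k},t_k]$ gives $J(u)\ge J_0(\theta)$. So only controls with $\theta\in\Theta$ need to be considered. For small $\tau$, (a) shows that each of them costs at least as much as the regular control with profile $(\theta,\min(\theta_1,\theta_2)/\tau)$. The cost of the latter is lower semicontinuous in $\theta$, and so attains its minimum on $\Theta$.
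\end{proof}

\section{Drug cycling for HIV}
\label{sec.hiv}

\subsection{Reversibility in mutation models}

In models of the type introduced in~\cite{HV11}, the off-diagonal part of $A$ is a mutation rate times the adjacency matrix of the genotype graph. If this graph is connected and undirected, $A$ satisfies detailed balance. The same is true when sites with two alleles mutate independently, at arbitrary positive forward and backward rates. Replication rates and drug effects are unrestricted, since they only enter the diagonal.

For symmetric $A$, the weights are matched if $B=Q=I$. They are also matched if $B=\one$ and $Q=\one\one^T$, which measures the total viral load under a common influx. The sets $U_1$ and $U_2$ can describe two incompatible classes of drugs, or a treatment holiday and a range of effective doses.

\subsection{An example}

Consider $K$ sites with two alleles each, so that $n=2^K$. Let $X_j$ be the permutation matrix that flips site $j$, and let $Z_j$ be the diagonal matrix that records its allele as $\pm1$. Take
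\[
A=rI+\sum_jm_j(X_j-I),\qquad D(u^1)=-\delta I+\sum_jb_jZ_j,\qquad D(u^2)=-\delta I-\sum_jb_jZ_j,
\]
with mutation rates $m_j>0$. Each allele thus confers resistance to one regimen and sensitivity to the other.

Flipping all sites exchanges the regimens, so $f_\tau(\theta)=f_\tau(1-\theta)$. By Proposition~\ref{prop.stab}, the growth rate is minimized by switching every $\tau$ time units. The monodromy matrix of this schedule is a Kronecker product of $2\times2$ matrices. Apart from a scalar, the $j$th factor has determinant one and trace $2+4(m_j/\omega_j)^2\sinh^2(\omega_j\tau)$, where $\omega_j=(m_j^2+b_j^2)^{1/2}$. The best growth rate over all admissible schedules is therefore
\[
\lambda^\star(\tau)\;=\;r-\delta-\sum_jm_j+\frac1\tau\sum_j\operatorname{arsinh}\left(\frac{m_j}{\omega_j}\sinh(\omega_j\tau)\right).
\]
As $\tau\to0$, this tends to the rate $r-\delta$ of the best mixture. As $\tau\to\infty$, it tends to the rate $r-\delta+\sum_j(\omega_j-m_j)$ of a single regimen. If the first is negative and the second is positive, the equation $\lambda^\star(\tau)=0$ gives the exact dwell time beyond which no schedule, with or without feedback, clears the infection exponentially.

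\section{Concluding remarks}
\label{sec.conc}

For reversible monotone bilinear systems, the optimal control with values in two compact convex sets can be taken constant or periodic with two switches per period. This holds for every dwell time and switching price, and in the worst case over any family of reversible models. Detailed balance is exactly the condition under which making a schedule regular never increases the growth rate, whatever the two regimens.

Three questions remain open. We have not treated three or more sets of doses, for which a fold can no longer return to the same switching point after every phase. We have not determined whether matched weights are needed in Theorem~\ref{thm.main} outside the fast regime of Theorem~\ref{thm.fast}. Finally, our results on the induced power norm compare control signals, as in~\cite{source}, and do not cover switching laws that react to the disturbance.

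\end{document}
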